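# THE PRICE OF WRONG PHYSICS: AN ITERATED-LOGARITHM LAW FOR THE RECURSIVE ELBO

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Observation-only data assimilation calibrates a physical model by training it together with a filter. The Normalizing Flow Filter does so with a recursive evidence lower bound (ELBO), whose expected gap vanishes only for models that reproduce the data law. We ask how large this gap is at a wrong parameter once the filter has been optimized for that parameter. An ordinary ELBO returns the likelihood deficit, typically proportional to the dimension $d$. The recursive ELBO returns a $k$-fold iterated logarithm of $d$, where $k$ is the number of steps for which the wrong model can imitate the data after a restart. We prove matching nonasymptotic bounds and classify all positive finite-state product models. For $k\ge2$, the gap per step is $\log^{(k)}d+1+o(1)$, whatever the size of the parameter error. In an advection model, $k$ is the sensor spacing, and the gap can tend to zero while the likelihood deficit grows linearly in $d$. In that model, each horizon of predictive CRPS training removes exactly one logarithm.

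## 1 INTRODUCTION

Calibrating a state-space model (SSM) requires an objective that separates wrong physics from right physics. The likelihood does this well in large systems, because evidence against a wrong parameter accumulates over the whole domain. A full-sequence ELBO inherits this property, since its maximum over all variational distributions is the log likelihood.

The Normalizing Flow Filter (NFF; Anonymous, 2027) uses a recursive ELBO, in which each learned filter serves as the prior for the next step. Its authors show that zero expected gap forces the model to reproduce the observation law. Under their realizability assumptions, adding the continuous ranked probability score (CRPS) of future observations leaves the optima unchanged. These results locate the optimum, but they do not say by what margin it wins.

The margin can be small because the filter has two roles. It is scored as a posterior, and it also sets the initial condition of the next forecast. It can therefore put a little mass on states from which the wrong dynamics predict correctly. We determine the best way to do this and what it costs. Throughout, $\log^{(k)}$ is the $k$-fold natural logarithm, and $\log^*x$ is the least $k$ with $\log^{(k)}x\le1$.

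**Contributions.**

- **A two-sided law.** One scalar equation bounds the optimized gap from above and below (Theorem 1). The lower bound holds for every causal recognition model.
- **A classification.** Every positive finite-state model has an imitation depth, which determines the growth of its gap on $d$ independent copies (Theorem 2).
- **Sensors, filter families, and CRPS.** For advection, we determine how the gap depends on sensor spacing, on a restriction to Gaussian filters, and on the CRPS horizon (Theorem 3). For Lorenz–96, every wrong forcing costs at most $\log d+O(1)$ per step (Proposition 2).

## 2 PROBLEM SETTING

Let $p^\star$ be the law of the observations $Y_{1:T}$, and let $(p_0,p^{\rm dyn}_\theta,p^{\rm obs}_\theta)$ be a candidate SSM. A *filter* is any sequence of probability kernels $q_t(\cdot\mid Y_{1:t})$ on the state space. With backward kernels $q^B_t$, the recursive ELBO is the sum of the terms

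$$\mathcal L_t=\mathbb E_{q_tq_t^B}\log\frac{p^{\rm obs}_\theta(Y_t\mid X_t)\,p^{\rm dyn}_\theta(X_t\mid X_{t-1})\,q_{t-1}(X_{t-1})}{q_t(X_t)\,q^B_t(X_{t-1}\mid X_t,Y_{1:t-1})},\tag{1}$$

where $\mathcal L_1$ is the ordinary ELBO with prior $p_0$.

We use two laws of $(Y_{1:t},X_t)$. Under $Q_t$, the observations follow $p^\star$ and $X_t\sim q_t$. Under $\widetilde Q_t$, we draw $(Y_{1:t-1},X_{t-1})\sim Q_{t-1}$ and generate $(X_t,Y_t)$ from the candidate. At the first time, $\widetilde Q_1=p_0p_\theta^{\rm obs}$.

The expected gap $\mathbb E_{p^\star}[\log p^\star(Y_t\mid Y_{1:t-1})-\mathcal L_t]$ is a KL divergence between laws of $(Y_{1:t},X_t,X_{t-1})$. By the chain rule, it is minimized by $q_t^B\propto q_{t-1}p^{\rm dyn}_\theta$, and its minimum is

$$\delta_t=\delta_t(q_t,q_{t-1}):=\mathrm{KL}(Q_t\,\|\,\widetilde Q_t).\tag{2}$$

> **Problem setting.**
> **Provided:** the data law $p^\star$ and a fixed, possibly wrong, candidate $\theta$.
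> **Goal:** determine the profiled gap
> $$\Gamma_T(\theta)=\inf_q\sum_{t=1}^T\delta_t.\tag{3}$$

The *price* $\Gamma(\theta)$ denotes either the lower or the upper limit of $\Gamma_T/T$ as $T\to\infty$. Every statement below holds for both choices. Taking $q$ to be the candidate's exact filter gives

$$0\le\Gamma_T\le\mathrm{KL}\big(p^\star(Y_{1:T})\,\|\,p_\theta(Y_{1:T})\big).$$

We call the long-run value of the right side per step the *likelihood deficit*.

## 3 METHOD

### 3.1 CHAINED REPRESENTATION OF THE GAP

Let $P_s$ be the law of $Y_{1:T}$ obtained by drawing $(Y_{1:s},X_s)\sim Q_s$ and running the candidate from there. Then $P_T=p^\star$, and we set $P_0=p_\theta$. One Markov kernel sends $Q_s$ to $P_s$ and $\widetilde Q_s$ to $P_{s-1}$, so data processing gives

$$\delta_s\ge\mathrm{KL}(P_s\,\|\,P_{s-1}).\tag{4}$$

The filter thus selects a path from the model to the data. KL has no triangle inequality, and such a path can cost far less than the divergence between its endpoints.

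### 3.2 IMITATION AND REFUTATION

The candidate **imitates to depth $k$ at cost $K$** if there are filters $\mu^0,\dots,\mu^k$ such that $\delta_1(\mu_1^j)\le K$ for all $j$ and, for $t\ge2$,

$$\delta_t(\mu_t^j,\mu_{t-1}^{j-1})=0\quad(1\le j\le k),\qquad\delta_t(\mu_t^0,\mu_{t-1}^k)\le K.\tag{5}$$

Here $\mu^0$ is a restart distribution from which the candidate predicts $k$ observations correctly. The filter $\mu^j$ is its Bayes update after $j$ steps, and $K$ bounds the cost of restarting outright.

The candidate is **refuted beyond depth $k$ with exponent $L$** if, for some $t_0\ge k+1$ and every $t_0<t\le T$, an event $A_t$ determined by $Y_{1:t}$ satisfies

$$p^\star(A_t^c)\le e^{-L},\qquad\sup_{x,y}\,p_\theta(A_t\mid X_{t-k-1}=x,\,Y_{1:t-k-1}=y)\le e^{-L}.\tag{6}$$

In words, no restart survives $k+1$ observations. In our applications, $K$ and $L$ are of order $d$ for fixed $k$.

### 3.3 PROFILED GAP AND THE TOWER EQUATION

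For $\gamma\ge0$, define

$$z_0=\gamma,\qquad z_{j+1}=\gamma+e^{z_j-1}.\tag{7}$$

The map $\gamma\mapsto z_k$ is continuous, strictly increasing, unbounded, and smaller than $1$ at $\gamma=0$. For $x\ge1$, let $\gamma_k(x)$ be the unique solution of $z_k=x$.

**Theorem 1 (Two-sided bound).** *Let $k\ge0$.*

*(a) If the candidate imitates to depth $k$ at cost $K\ge4$, then*

$$\Gamma_T\le K+(T-1)\gamma_k(K).\tag{8}$$

*If also $p_\theta(Y_1)=p^\star(Y_1)$, the first term can be replaced by $1+\log K$.*

*(b) If the candidate is refuted beyond depth $k$ with exponent $L\ge8$, then*

$$\Gamma_T\ge(T-t_0)\gamma_k(L/2)-1-Te^{-L/2}.\tag{9}$$

Appendix A contains the proof. The mechanism is simplest at $k=1$. Giving the restart weight $\varepsilon$ costs about $\varepsilon K$, and the next prediction then loses at most $\log(1/\varepsilon)$. The choice $\varepsilon=1/K$ gives $1+\log K$. At greater depth, the restart has time to grow before it is needed. Raising a weight from $\varepsilon$ to $\varepsilon'$ costs only about $\varepsilon'\log(1/\varepsilon)$, so each extra step gains a logarithm.

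The two bounds match because $\gamma_k$ barely depends on its argument.

**Proposition 1 (Asymptotics).**

*(a) For fixed $k\ge1$ and $x\to\infty$, $\ \gamma_k(x)=\log^{(k)}x+1+o(1)$.*

*(b) If $x\ge4$ and $k-\log^*x\to\infty$, then $\gamma_k(x)\sim2\pi^2/(k-\log^*x)^2$.*

Table 1: Rounded values of $\gamma_k(x)$, in nats per step.

| $x$ | $k=0$ | $k=1$ | $k=2$ | $k=3$ | $k=4$ |
|---|---|---|---|---|---|
| $10^4$ | $10^4$ | 10.2 | 3.0 | 1.5 | 0.9 |
| $10^{12}$ | $10^{12}$ | 28.6 | 4.2 | 1.9 | 1.1 |

### 3.4 CLASSIFICATION OF PRODUCT MODELS

Consider a stationary data process on a finite alphabet. Let the candidate be a finite-state SSM with strictly positive initial, transition, and emission probabilities.

Its **imitation depth** is the supremum of the integers $n\ge0$ with the following property. For every $s\ge0$ and every history $y_{1:s}$ of positive probability, some law of $X_s$ makes the candidate generate $Y_{s+1:s+n}$ with law $p^\star(\cdot\mid y_{1:s})$. For $s=0$, the state $X_0$ is auxiliary.

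**Theorem 2 (Iterated-logarithm law).** *Take $d$ independent copies of the data process and of a candidate with depth $k$. Filters may couple the copies. As $d\to\infty$,*

$$\Gamma(\theta)=\begin{cases}\Theta(d),&k=0,\\ \log d+O(1),&k=1,\\ \log^{(k)}d+1+o(1),&2\le k<\infty,\\ 0,&k=\infty.\end{cases}$$

*The likelihood deficit is $\Theta(d)$ for every finite $k$ and zero for $k=\infty$. Every depth occurs.*

In particular, the prices of two wrong models with the same finite depth $k\ge2$ differ by $o(1)$. This holds without dividing by $d$, and even when one model is far more accurate than the other. Appendices B and C prove Proposition 1 and Theorem 2.

## 4 RELATED WORK

**Recursive variational objectives.** Objectives of the form (1) appear in Gregor et al. (2019) and Zhao & Park (2020). Campbell et al. (2021) point out that they differ from the true ELBO when the filter is inexact, and they develop an exact recursion. Chagneux et al. (2022) and Tronarp (2025) also study true lower bounds. With the optimal backward kernel, (1) becomes the offline objective of Bach et al. (2024), who take the dynamics as known.

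The closest work is Anonymous (2027), from which we take the expected gap. It characterizes the zeros of the gap and bounds the finite-window gap at the true parameter. We know of no earlier quantitative estimate of (3) at a wrong parameter beyond the elementary one in Section 2.

**Chained divergences.** Pavlichin & Weissman (2016) study minimal sums of KL divergences along a path with fixed endpoints. Related path costs govern Wright–Fisher large deviations, where great-circle distances appear (Papangelou, 2000). Inequality (4) connects the recursive ELBO to these objects. Our paths must also meet a new constraint at every step, and these overlapping constraints produce (7).

**Borrowed ideas.** Keeping a small weight on an alternative at logarithmic cost is familiar from expert tracking (Herbster & Warmuth, 1998). Imitation depth is a distributional analogue of the shadowing time of an imperfect model (see Judd & Smith, 2004). Our Gaussian construction is a directional form of covariance inflation (Anderson & Anderson, 1999). The lower bound uses the variational inequality of Nguyen et al. (2010). The passage-time estimate in Appendix B is classical in intermittency theory (Pomeau & Manneville, 1980).

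## 5 CASE STUDIES

### 5.1 ADVECTION WITH SPARSE SENSORS

On a ring of $d=nk$ sites, place a sensor at every $k$-th site and let

$$X_{t,i}=X_{t-1,i-1}+F+\eta_{t,i},\qquad Y_{t,i}=X_{t,i}+\epsilon_{t,i}\quad(i\equiv0\bmod k).\tag{10}$$

All noises and the coordinates of $X_1$ are independent standard Gaussians. The data use forcing $F^\star$, and $b=F-F^\star\ne0$.

Let $\Gamma^{\rm G}$ be the price when every $q_t$ must be Gaussian, with arbitrary history-dependent mean and covariance. Let $\Gamma^H$ be the price when $\lambda\sum_{s\le T-H}\chi_s$ is added to the objective in (3), where $\lambda>0$ and

$$\chi_s=\sum_{h=1}^H\sum_i\mathbb E_{p^\star}\int\big(G_{s,h,i}(z)-G^\star_{s,h,i}(z)\big)^2\,dz.$$

Here $G_{s,h,i}$ and $G^\star_{s,h,i}$ are the distribution functions of $Y_{s+h,i}$ given $Y_{1:s}$, under $P_s$ and $p^\star$ respectively. Thus $\chi_s$ is the excess CRPS in the NFF loss.

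**Theorem 3 (Advection).** *Assume $b^2d\ge192$.*

*(a) The likelihood deficit is exactly $b^2d/2$ for every sensor spacing.*

*(b) The price satisfies*

$$\gamma_k(b^2d/48)-e^{-b^2d/48}\le\Gamma\le\gamma_k(3k^2b^2d).\tag{11}$$

*Fix $b$ and let $d\to\infty$. For fixed $k\ge2$, $\ \Gamma=\log^{(k)}d+1+o(1)$. If instead $k-\log^*d\to\infty$, then*

$$\Gamma\sim\frac{2\pi^2}{(k-\log^*d)^2}.$$

*(c) For Gaussian filters,*

$$\tfrac18(b^2d/3)^{1/(k+1)}-1\le\Gamma^{\rm G}\le\tfrac{k+1}2(kb^2d)^{1/(k+1)}.$$

*(d) Fix $b,k,\lambda$ and $H\ge1$, and let $d\to\infty$. Then $\Gamma^H\sim\log^{(k-H)}d$ if $H<k$, and $\Gamma^H=\Theta(d)$ if $H\ge k$.*

Appendix D contains the proof. The upper bound in (11) uses a mixture of $k+1$ translates of the true Kalman filter. It does not require long memory: with any window length $\tau$, the wrong forcing comes within $\gamma_k(3k^2b^2d)$ per step of the finite-window oracle at the true forcing.

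The two losses are complementary. At $H=k$, CRPS alone has zero excess at every forcing (Appendix D.3), and the recursive ELBO alone charges an iterated logarithm. Their sum charges order $d$.

**Takeaways.** (i) Thinning the sensors leaves the likelihood deficit unchanged, yet it can drive the price to zero. (ii) Gaussian filters already make the price sublinear. (iii) Linear sensitivity returns exactly when the CRPS horizon reaches the travel time between sensors.

### 5.2 LORENZ–96 AND DISSIPATIVE FLOWS

Let $\Phi_\theta$ be the time-$\Delta$ flow on $\mathbb R^d$ of

$$\dot x=B(x)-\mathsf D_\theta x+u_\theta,\qquad\langle B(x),x\rangle=0,\qquad\operatorname{div}B=0,\tag{12}$$

with $B$ smooth. For both $\theta$ and $\theta^\star$, assume $0\prec\alpha I\preceq\mathsf D_\theta\preceq\bar\alpha I$ and $|u_\theta|\le\bar u\sqrt d$. The SSM has prior $\mathcal N(0,\sigma_0^2I)$, transitions $\mathcal N(\Phi_\theta(x),\sigma^2I)$, and observations $\mathcal N(h(x),\sigma_{\rm obs}^2I)$, where $h$ is 1-Lipschitz and all noise scales are positive. This includes Lorenz–96 with $h(x)=x$ or $h(x)=|x|$ componentwise.

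**Proposition 2.** *For data generated at $\theta^\star$ and every $T$,*

$$\Gamma_T(\theta)\le T\big(\log d+\log(1+\bar u^2)+C\big),\tag{13}$$

*where $C$ depends only on $\alpha,\bar\alpha,\Delta$ and the three noise scales.*

The proof is in Appendix E.

**Takeaways.** Invertible dynamics with the correct noise and sensor models can imitate one step of the data. Observing every coordinate does not prevent this.

## 6 LIMITATIONS

Our results concern the population objective optimized over filters. They do not show that gradient training of a particular flow architecture finds the filters we construct. Anonymous (2027) reports poor parameter recovery in Kolmogorov flow both without CRPS and with very sparse sensors. Theorem 3 offers a possible mechanism, but we have not shown that it caused those outcomes.

Proposition 2 is an upper bound only, and it uses the exact flow rather than a clipped numerical integrator. The Gaussian and CRPS laws are proved for advection only. At depth one, we do not identify the additive constant.

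## 7 CONCLUSION

The recursive ELBO identifies the true observation law, but its margin over a wrong model can be tiny. In high dimension, the margin is set by how long that model can imitate the data and hardly at all by how wrong it is. Predictive CRPS can restore a margin of order $d$ while leaving the optimum unchanged.

## AI USE STATEMENT

An AI model formulated the question, derived the proofs, and wrote this paper. The proofs have not been independently refereed or machine-checked.

## REPRODUCIBILITY STATEMENT

No experiments were run. Table 1 solves (7), and Appendices A–E contain all proofs.

## A TWO-SIDED BOUND ON THE PROFILED GAP

This appendix proves Theorem 1. Since $e^{z-1}\ge z$, the sequence (7) is nondecreasing.

**A mixture inequality.** For mixing laws $w,w'$ and probability kernels $Q^\xi,Q'^\xi$,

$$\mathrm{KL}\Big(\int Q^\xi\,dw\,\Big\|\int Q'^\xi\,dw'\Big)\le\mathrm{KL}(w\|w')+\int\mathrm{KL}(Q^\xi\|Q'^\xi)\,dw.\tag{14}$$

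Indeed, the right side is the divergence between the joint laws that retain the label $\xi$.

**Upper bound.** For $k=0$, take $q=\mu^0$ and note that $\gamma_0(K)=K$. For $k\ge1$, put $\gamma=\gamma_k(K)$, so that $z_k=K$. Define a probability vector and a filter by

$$\frac{w_j}{w_{j-1}}=e^{z_{k-j}-1}\quad(1\le j\le k),\qquad q_t=\sum_{j=0}^kw_j\mu_t^j.$$

Both $Q_t$ and $\widetilde Q_t$ are linear in the filter. Pair component $j$ at time $t$ with component $j-1$ at time $t-1$, with indices modulo $k+1$. Then (5) and (14) give, for $t\ge2$,

$$\delta_t\le w_0\log\frac{w_0}{w_k}+w_0z_k+\sum_{j=1}^kw_j(z_{k-j}-1).$$

By (7), $w_jz_{k-j}=\gamma w_j+w_{j+1}$ for $j<k$, and $w_kz_0=\gamma w_k$. The last two terms therefore sum to $\gamma$.

The first term is nonpositive. To see this, note that $z_1-z_0=e^{z_0-1}$, and that convexity gives $z_{i+1}-z_i\le e^{z_i-1}(z_i-z_{i-1})$. Since $z_{k-1}\le1+\log K$ and $K\ge4$,

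$$\frac{w_k}{w_0}=\prod_{i=0}^{k-1}e^{z_i-1}\ge z_k-z_{k-1}\ge K-1-\log K\ge1.$$

Thus $\delta_t\le\gamma$ for $t\ge2$. Convexity gives $\delta_1\le K$, which proves (8).

If $p_\theta(Y_1)=p^\star(Y_1)$, replace $q_1$ by $(1-1/K)\,p_\theta(X_1\mid Y_1)+q_1/K$. Then $\delta_1\le1$ by convexity. The new $\widetilde Q_2$ dominates $1/K$ times the old one, so $\delta_2$ increases by at most $\log K$.

**Lower bound: test functions.** Fix any filter. Put $\gamma=\gamma_k(L/2)$ and $s_0=t_0-k\ge1$. Let $A_t$ be the whole space for $t\le t_0$ and the empty set for $t>T$. Under $P_s$, the first $s$ observations follow $p^\star$ and the rest follow the candidate. Hence (6) gives

$$P_s(A_s^c)\le e^{-L},\qquad P_s(A_{s+k+1})\le e^{-L}\qquad(s_0\le s\le T).$$

Set $g_s=\gamma\,\mathbf 1\{s>t_0\}$. Define functions of $Y_{1:T}$ backward in time by

$$U_{T+1}=0,\qquad V_s=\min\{g_s+U_{s+1},\,L/2\},\qquad U_s=\mathbf 1_{A_s}e^{V_s-1}.$$

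We claim that $g_s+U_{s+1}\le z_j$ outside $A_{s+j+1}$. For $j=0$ or $s=T$, this holds because $U_{s+1}=0$ there. Otherwise, induction on $j$ gives $V_{s+1}\le z_{j-1}$ outside $A_{s+j+1}$, and so $g_s+U_{s+1}\le\gamma+e^{z_{j-1}-1}=z_j$.

Since $z_k=L/2$, the claim shows that $V_s=g_s+U_{s+1}$ outside $A_{s+k+1}$. Everywhere, $V_s\ge g_s$ and $U_{s+1}\le e^{L/2-1}$. Writing $P[\cdot]$ for expectation, we obtain

$$P_s[V_s]\ge g_s+P_s[U_{s+1}]-e^{-L/2-1}.$$

**Lower bound: telescoping.** The inequality $a\log a\ge af-e^{f-1}$ implies $\mathrm{KL}(P\|P')\ge P[f]-P'[e^{f-1}]$ for bounded $f$. Apply it in (4), with $f=V_s$ on $A_s$ and $f=-L$ elsewhere:

$$\begin{aligned}\delta_s&\ge P_s[V_s]-\tfrac32Le^{-L}-P_{s-1}[U_s]-e^{-L-1}\\&\ge g_s+P_s[U_{s+1}]-P_{s-1}[U_s]-e^{-L/2}.\end{aligned}\tag{15}$$

The last step uses $\frac32Le^{-L/2}+e^{-L/2-1}+e^{-1}\le1$ for $L\ge8$. Summing over $s_0<s\le T$ yields

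$$\sum_s\delta_s\ge(T-t_0)\gamma-P_{s_0}[U_{s_0+1}]-(T-s_0)e^{-L/2}.$$

Outside $A_{t_0+1}$, we have $U_{t_0+1}=0$. Since $U_s\le e^{U_{s+1}-1}$ for $s\le t_0$, it follows that $U_{s_0+1}\le1$ there. The event $A_{t_0+1}$ has $P_{s_0}$-probability at most $e^{-L}$, so $P_{s_0}[U_{s_0+1}]\le1+e^{-L/2}$. This proves (9). □

## B ASYMPTOTICS OF THE TOWER EQUATION

**Fixed depth.** As $x\to\infty$, we have $\gamma=\gamma_k(x)\to\infty$. Since $z_{j+1}\ge e^{\gamma-1}$, also $\gamma/z_{j+1}\to0$. Therefore

$$z_j=1+\log(z_{j+1}-\gamma)=1+\log z_{j+1}+o(1).$$

Starting from $z_k=x$, induction gives $z_{k-i}=1+\log^{(i)}x+o(1)$ for $1\le i\le k$. The case $i=k$ is Proposition 1(a).

**Growing depth.** For $0<\gamma\le1$, let $J(\gamma)$ be the first index with $z_J\ge4$. It is finite because $z_{j+1}\ge z_j+\gamma$, and it satisfies $z_J\le1+e^3$. For $z\ge4$,

$$2e^{z/2}\le\gamma+e^{z-1}\le e^z.$$

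Consequently, $2\exp^{(i)}(2)\le z_{J+i}\le\exp^{(i)}(1+e^3)$. Thus $\log^*z_k=k-J+O(1)$ for $k\ge J$, with an absolute constant.

For each fixed $\gamma$, it follows that $z_k>x$ once $k-\log^*x$ is large. Hence $\gamma_k(x)\to0$, and $J(\gamma_k(x))=k-\log^*x+O(1)$. It remains to prove that $J(\gamma)\sim\pi\sqrt{2/\gamma}$ as $\gamma\to0$.

**Passage time.** Put $u_j=z_j-1$. Then $u_{j+1}-u_j=v(u_j)$, where $v(u)=\gamma+e^u-1-u$. Fix a small $\rho>0$ and let $\gamma\le\rho^2$. On $[-1,3]\setminus[-\rho,\rho]$, the function $v$ is bounded below uniformly in $\gamma$, so the orbit spends $O_\rho(1)$ steps there.

On $[-\rho,\rho]$ we have $v\le2\rho^2$, and the map $u\mapsto u+v(u)$ is increasing. The intervals $[u_j,u_{j+1}]$ with $|u_j|\le\rho$ therefore tile an interval $I$ with $[-\rho/2,\rho]\subset I\subset[-\rho,2\rho]$.

On $I$, $|v'|=O(\rho)$, so each tile contributes $1+O(\rho)$ to $\int_Idu/v(u)$. Moreover, $v(u)=(1+O(\rho))(\gamma+u^2/2)$ on $I$. Since $\int_{\mathbb R}du/(\gamma+u^2/2)=\pi\sqrt{2/\gamma}$,

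$$J(\gamma)=(1+O(\rho))\,\pi\sqrt{2/\gamma}+O_\rho(1).$$

Letting $\gamma\to0$ and then $\rho\to0$ proves Proposition 1(b). □

## C FINITE-STATE PRODUCT MODELS

**Imitation.** Let the depth $k$ be finite, and first consider one copy. For each history $y_{1:s}$, choose a restart law $\nu_s$ that reproduces the next $k$ observations. Let $\mu_t^j$ be the candidate's posterior for $X_t$ given $Y_{s+1:t}$, when started from $\nu_s$ at time $s=\max\{t-j,0\}$.

For $j\ge1$, the filters $\mu_t^j$ and $\mu_{t-1}^{j-1}$ have the same restart time $s$, and $t-s\le k$. The latter therefore predicts $Y_t$ correctly, and the former is its Bayes update. Their local gap is zero.

Every local gap of one copy is at most $-\log(ab)$, where $a$ is the smallest initial or transition probability and $b$ is the smallest emission probability. Taking products over the copies gives (5) with $K=O(d)$.

**Refutation.** The laws of $k+1$ observations that the candidate can generate after a restart form a polytope. By the definition of depth, some history $\bar y$, of length $r$ and positive probability, has its true conditional law outside this polytope. Separation gives a function $\varphi$ with $|\varphi|\le1$, whose mean is positive under that law and nonpositive under the candidate from every state. For $t>t_0=r+k+1$, set

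$$\psi_t=\mathbf 1\{Y_{t-k-r:t-k-1}=\bar y\}\,\varphi(Y_{t-k:t}).$$

By stationarity, $\mathbb E_{p^\star}\psi_t=c>0$ does not depend on $t$. Under the candidate, the mean of $\psi_t$ given $(X_{t-k-1},Y_{1:t-k-1})$ is nonpositive.

Let $A_t$ be the event that the average of $\psi_t$ over the $d$ copies is at least $c/2$. The copies are independent under both laws in (6). Hoeffding's inequality gives (6) with $L=c^2d/8$. Theorem 1 and Proposition 1(a) now give the stated prices.

**Likelihood deficit.** For one copy, the means of $\psi_t$ under $p^\star(Y_{1:t})$ and under $p^\star(Y_{1:t-k-1})\,p_\theta(Y_{t-k:t}\mid Y_{1:t-k-1})$ differ by at least $c$. By Pinsker's inequality, the divergence between these laws is at least $c^2/2$. The chain rule over disjoint blocks gives a deficit of at least $c^2d/(2(k+1))$. Positivity of the emission probabilities gives the upper bound $O(d)$.

**Infinite depth.** The sets of laws of $X_0$ that reproduce $p^\star(Y_{1:n})$ are nonempty, compact, and nested. A law in their intersection reproduces the entire process. Since $p_0$ is positive, $p^\star(Y_{1:T})/p_\theta(Y_{1:T})$ is bounded uniformly in $T$. The deficit and the price are therefore zero.

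**Every depth occurs.** Let the data be independent fair bits. Let the candidate be a shift register of $k+1$ bits, fed with Bernoulli$(1/3)$ inputs and observed at its last cell. Each shift and each observation flips its bit independently with probability $1/4$. From a uniform state, the first $k$ outputs are independent and fair. From every state, output $k+1$ is biased. The depth is thus $k$. Fair inputs give infinite depth. □

## D ADVECTION

### D.1 LIKELIHOOD AND UNRESTRICTED FILTERS

**Translated filters.** For $\xi=(\xi_0,\dots,\xi_{k-1})$, define $e(\xi)\in\mathbb R^d$ and $\mathsf M\xi\in\mathbb R^k$ by

$$e(\xi)_i=\xi_{i\bmod k},\qquad(\mathsf M\xi)_r=\xi_{(r-1)\bmod k}+b.$$

Let $f_t$ be the true filter and $f_t^\xi$ its translate by $e(\xi)$. Let $\hat f_t$ be the image of $f_{t-1}$ under the true transition. The candidate transition sends $f_{t-1}^\xi$ to the translate of $\hat f_t$ by $e(\mathsf M\xi)$. With $Y\sim p^\star$ and $Z\sim f_t$,

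$$\delta_t(f_t^{\xi'},f_{t-1}^\xi)=\mathbb E\log\frac{p^\star(Y_t\mid Y_{1:t-1})\,f_t(Z)}{\hat f_t\big(Z-e(\mathsf M\xi-\xi')\big)\,p^{\rm obs}\big(Y_t\mid Z+e(\xi')\big)}.$$

The density $\hat f_t$ is Gaussian with deterministic covariance at least $I$. Expand both quadratics in the denominator. The linear terms vanish, because $Z-\operatorname{mean}(\hat f_t)$ and $Y_{t,i}-Z_i$ have mean zero. The unshifted expression is zero. Therefore

$$\delta_t(f_t^{\xi'},f_{t-1}^\xi)\le\tfrac n2|\mathsf M\xi-\xi'|^2+\tfrac n2(\xi_0')^2.\tag{16}$$

At $t=1$, the same bound holds with $0$ in place of $\mathsf M\xi$.

**Imitation.** For $0\le j\le k$, put

$$\xi_r^j=\begin{cases}rb,&r<j,\\(r-k)b,&r\ge j.\end{cases}$$

For $j\ge1$, we have $\mathsf M\xi^{j-1}=\xi^j$ and $\xi^j_0=0$. Also, $|\mathsf M\xi^k-\xi^0|^2=(k+3)k^2b^2$ and $|\xi_r^j|\le k|b|$. By (16), the filters $\mu^j=f^{\xi^j}$ satisfy (5) with $K=3k^2b^2d$.

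**Finite windows.** Replace $f_t$ by the true conditional law of $X_t$ given the last $\tau$ observations. This law is also Gaussian and unbiased, with deterministic covariance. The same calculation proves (16) with $\beta_t$ added, where $\beta_t$ is the local gap of this window oracle at $F^\star$. The mixture of Appendix A then has $\delta_t\le\beta_t+\gamma_k(K)$ for $t\ge2$.

**Refutation.** For a sensor $i$, let $D_{t,i}=Y_{t,i}-Y_{t-k,i-k}$. Under forcing $F$,

$$D_{t,i}=kF+\sum_{u=0}^{k-1}\eta_{t-u,i-u}+\epsilon_{t,i}-\epsilon_{t-k,i-k}.$$

These $n$ variables are independent $\mathcal N(kF,k+2)$, and they are independent of $(X_{t-k-1},Y_{1:t-k-1})$. Define

$$S_t=\frac{\sum_i(D_{t,i}-kF)}{\sqrt{n(k+2)}}.$$

Under the candidate, $S_t\sim\mathcal N(0,1)$ from every restart at time $t-k-1$. Under the data law, $S_t\sim\mathcal N(m,1)$ with $m^2=b^2dk/(k+2)\ge b^2d/3$. The event that $S_t$ is closer to $m$ than to $0$ satisfies (6), with $L=b^2d/24$ and $t_0=k+1$.

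Theorem 1 gives (11). The asymptotics follow from Proposition 1. In the growing-depth case, $k\le d$ implies that $e^{-b^2d/48}=o(k^{-2})$ and that both arguments of $\gamma_k$ have $\log^*$ equal to $\log^*d+O(1)$.

**Likelihood deficit.** The divergence between the joint laws of states and observations is $(T-1)b^2d/2$, which is an upper bound.

For a lower bound, let $T\ge2k$ and consider the Gaussian statistic $\sum_{t=k+1}^T\sum_iD_{t,i}$. Its means under the two forcings differ by $(T-k)db$. It contains $(T-k)d$ distinct process noises, and its observation noises telescope to $2d$ terms. Data processing gives

$$\mathrm{KL}(p^\star\|p_F)\ge\frac{(T-k)^2b^2d}{2(T-k+2)}.$$

This completes the proof of Theorem 3(a) and (b). □

### D.2 GAUSSIAN FILTERS

**Upper bound.** For $R\ge1$, let

$$w=\bigotimes_{r=0}^{k-1}\mathcal N(rb,R^{r+1}/n),\qquad q_t=\int f_t^\xi\,w(d\xi).$$

This filter is Gaussian and has finite $\delta_1$. The image $w'$ of $w$ under $\mathsf M$ has coordinate $0$ distributed as $\mathcal N(kb,R^k/n)$, and coordinate $r\ge1$ as $\mathcal N(rb,R^r/n)$. The covariances of $w$ and $w'$ have equal determinants. By (14) and (16), for $t\ge2$,

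$$\delta_t\le\mathrm{KL}(w\|w')+\tfrac R2=\tfrac12\big(kR+R^{1-k}-k+kb^2dR^{-k}\big)\le\tfrac12\big(kR+kb^2dR^{-k}\big).$$

Take $R=(kb^2d)^{1/(k+1)}$.

**Lower bound.** Fix $t\ge k+2$ and put $\rho_s=P_s[S_t^2\mid Y_{1:s}]$. Then $\rho_{t-k-1}=1$ and $\rho_t=S_t^2$. For $s<t$, the conditional law of $S_t$ under $P_s$ is a nondegenerate Gaussian, because $q_s$ is Gaussian and the model is linear.

Every Gaussian $W$ with $\mathbb EW^2=1$ satisfies $\mathbb Ee^{W^2/4}\le\sqrt2\,e^{1/2}\le e$. Apply the entropy inequality $P[f]\le\mathrm{KL}(P\|P')+\log P'[e^f]$ in (4), with $f=S_t^2/(4\rho_{s-1})$. This gives

$$\mathbb E_{p^\star}[\rho_s/\rho_{s-1}]\le4(1+\delta_s),\qquad t-k\le s\le t.$$

These $k+1$ ratios have product $S_t^2$, and $|S_t|\ge|m|$ with $p^\star$-probability at least $1/2$. By the arithmetic–geometric mean inequality,

$$\frac4{k+1}\sum_{s=t-k}^t(1+\delta_s)\ge\mathbb E_{p^\star}|S_t|^{2/(k+1)}\ge\tfrac12(b^2d/3)^{1/(k+1)}.$$

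Summing over disjoint blocks proves Theorem 3(c). □

### D.3 FUTURE-OBSERVATION CRPS

**Upper bound.** The filter $f^{\xi^j}$ predicts the next $k-j$ observations exactly. In particular, $f^{\xi^0}$ has zero excess CRPS whenever $H\le k$.

For $H<k$, put $\ell=k-H$. By (16), the filters $f^{\xi^0},\dots,f^{\xi^\ell}$ satisfy (5) at depth $\ell$ with the same $K$. Their mixture has $\chi_s=0$, so $\Gamma^H\le\gamma_\ell(K)\sim\log^{(\ell)}d$.

For $H\ge k$, use $q=f$. Then $\delta_t\le b^2d/2$, and the forecast at horizon $h$ is shifted by $hb$. Since $\int(G(z-a)-G(z))^2dz\le|a|$ for any distribution function $G$, we have $\chi_s\le nH^2|b|$. Thus $\Gamma^H=O(d)$.

**A test controlled by marginals.** Discarding horizons only lowers the objective, so assume $H\le k$ and put $\ell=k-H$. By reflection, assume $b>0$.

Fix $\beta\in(0,1/2)$ and let $\varphi(u)=\min\{1,(u-c)_+\}$. Let $a$ and $a^\star$ be its means under $\mathcal N(kF,k+2)$ and $\mathcal N(kF^\star,k+2)$. The ratio of the second density to the first tends to zero at $+\infty$. We may therefore choose $c$, independently of $d$, so that $2a^\star/a\le\beta$.

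For $\ell+2\le s\le T-H$, put $t=s+H$ and

$$A=\Big\{\frac1n\sum_i\varphi(D_{t,i})\le\frac a2\Big\},\qquad\Lambda_u=-\log P_u(A).$$

Since $s-\ell-1=t-k-1$, Hoeffding's inequality gives $\Lambda_{s-\ell-1}\ge a^2n/2$.

The observation $Y_{t-k}$ belongs to the history at time $s$. Given that history, the means of $\varphi(D_{t,i})$ under $P_s$ and $p^\star$ differ by the integral of $G^\star_{s,H,i}-G_{s,H,i}$ over a unit interval. The Cauchy–Schwarz and Markov inequalities then give

$$P_s(A)\ge1-\beta-\frac2a\sqrt{\chi_s/n}.\tag{17}$$

Data processing in (4), applied to $\mathbf 1_A$, also gives

$$P_u(A)\,\Lambda_{u-1}\le\delta_u+\log2.\tag{18}$$

**Lower bound for $\ell=0$.** By (17), either $\chi_s\ge a^2n/64$ or $P_s(A)\ge1/4$. In the second case, (18) gives $\delta_s\ge a^2n/8-\log2$. In both cases $\delta_s+\lambda\chi_s=\Omega(d)$.

**Lower bound for $\ell\ge1$.** Put $M=\log^{(\ell)}d$. It suffices to consider filters whose total objective is at most $2MT$. Call a time $s\in[\ell+2,T-H]$ *good* if $\delta_u+\lambda\chi_u\le M^2$ for all $s-\ell\le u\le s$. All but $2(\ell+1)T/M+k+1$ times are good.

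At a good time, (18) implies

$$\Lambda_u\ge\log\Lambda_{u-1}-\log(M^2+1),\qquad s-\ell\le u<s.$$

Starting from $\Lambda_{s-\ell-1}\ge a^2n/2$, these $\ell$ inequalities give $\Lambda_{s-1}\ge M-O(\log M)$. By (17), $P_s(A)\ge1-\beta-o(1)$. A final use of (18) yields $\delta_s\ge(1-\beta-o(1))M$, uniformly in $s$, $T$, and the filter.

Sum over the good times. Letting $T\to\infty$, then $d\to\infty$, and then $\beta\to0$ proves Theorem 3(d). □

## E DISSIPATIVE FLOWS

**Energy and volume.** Because $\langle B(x),x\rangle=0$, Grönwall's inequality shows that (12) has global solutions in both time directions, with

$$|\Phi_\theta(x)|\le e^{-\alpha\Delta}|x|+\Delta\bar u\sqrt d,\qquad|\Phi_\theta^{-1}(x)|\le e^{\bar\alpha\Delta}\big(|x|+\Delta\bar u\sqrt d\big).$$

Put $\Psi=\Phi_\theta^{-1}\circ\Phi_{\theta^\star}$. By these bounds and Minkowski's inequality, the true second moments of $X_t$, $\Psi(X_t)$, and $\Phi_\theta(X_t)$ are at most $C(1+\bar u^2)d$, uniformly in $t$. Liouville's formula gives $\log\det\nabla\Phi_\theta=-\Delta\operatorname{tr}\mathsf D_\theta$, so $|\log\det\nabla\Psi|\le\bar\alpha\Delta d$.

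**Imitation to depth one.** Let $\mu_t^1$ be the true filter and $\mu_t^0$ its image under $\Psi$. Since $\Phi_\theta\circ\Psi=\Phi_{\theta^\star}$, we have $\delta_t(\mu_t^1,\mu_{t-1}^0)=0$.

For the restart, $Q_t$ is the true law of $(Y_{1:t},\Psi(X_t))$. Retaining $X_{t-1}$ in both laws can only increase their divergence. Therefore

$$\begin{aligned}\delta_t(\mu_t^0,\mu_{t-1}^1)&\le\mathbb E\log\frac{p^{\rm dyn}_{\theta^\star}(X_t\mid X_{t-1})\,p^{\rm obs}(Y_t\mid X_t)}{\det\nabla\Psi(X_t)\;p^{\rm dyn}_\theta(\Psi(X_t)\mid X_{t-1})\,p^{\rm obs}(Y_t\mid\Psi(X_t))}\\&\le\bar\alpha\Delta d+\frac{\mathbb E|\Psi(X_t)-\Phi_\theta(X_{t-1})|^2}{2\sigma^2}+\frac{\mathbb E|\Psi(X_t)-X_t|^2}{2\sigma_{\rm obs}^2}.\end{aligned}$$

At $t=1$, we have $\delta_1(\mu_1^1)=0$. The same calculation bounds $\delta_1(\mu_1^0)$, with $\mathbb E|\Psi(X_1)|^2/(2\sigma_0^2)$ as the middle term.

Thus (5) holds with $k=1$ and $K=C(1+\bar u^2)d$, where we take $C\ge4$. The law of $Y_1$ does not depend on $\theta$, and $\gamma_1(K)\le1+\log K$. Theorem 1(a) gives $\Gamma_T\le T(1+\log K)$, which is (13). □
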